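# Causal Discovery with One Proxy per Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery needs conditional independence tests, and these break down when the conditioning variables are seen only through noisy proxies. Existing single-proxy tests treat one hidden variable between two observed ones, and their power against a true causal link is assumed. We consider an arbitrary causal graph over continuous variables that may all be hidden. Each variable of interest has one proxy, produced by an unknown nonparametric channel. We prove that, for almost every choice of smooth mechanisms, the law of the proxies determines every d-separation among these variables. The only requirement on the channels is a bridge condition, and its exponent cannot be improved. The method discretizes each proxy into signed bins. Under d-separation, the dependence left inside the bins decays faster than any power of their cost. Under d-connection, no choice of bins does better than a fixed power. The resulting test makes PC and FCI consistent on proxy data, and it detects generic edges of strength $n^{-1/2+\epsilon}$ given any fixed number of hidden variables.

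## 1. Introduction

The PC and FCI algorithms recover a causal graph, up to Markov equivalence, from conditional independence (CI) relations (Spirtes et al., 2000). In many studies, however, the variables of the graph are never recorded. Health status is represented by a blood pressure reading, and gene expression by a noisy assay. Conditioning on such a proxy leaves paths open, so the CI relations of the graph disappear from the data.

Liu et al. (2024) asked whether one proxy can repair this for continuous variables without a parametric model. They proposed a discretization test of $X\perp Y\mid U$, for observed $X,Y$ and one proxy of $U$, and named its use inside FCI as a further goal. Two things are missing for that goal. First, a discovery algorithm conditions on many variables, and the tested variables may themselves be hidden. Second, it needs a faithfulness theorem. When the channel is unknown, a dependence created by a causal path might be explained away by some other channel. Existing tests exclude this by assumption.

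This paper supplies both, and makes three contributions.

1. For every graph and almost every choice of smooth mechanisms, one proxy per variable determines all d-separations among the proxied variables (Thm. 4.5, Cor. 4.6). The exceptional set does not depend on the channels.
2. The condition on the channels is sharp: at the boundary exponent, identification fails (Prop. 4.7).
3. A test that uses no knowledge of the channels or smoothness constants makes PC and FCI consistent. It detects weak edges at a nearly parametric rate (Thms. 4.8 and 4.9).

## 2. Related works

**Proxy causal learning.** Kuroki and Pearl (2014) and Miao et al. (2018) adjust for a hidden confounder through proxies. Vollmer et al. (2026) identify effects from one proxy whose mechanism is known. The closest works are the single-proxy tests of Liu et al. (2024) and Wu et al. (2025), and the four-variable test of Ying et al. (2025). These check an integral equation and have power when it fails. Wu et al. give alternatives under which it holds, and add a second proxy to handle them. **Here**, power is proved, for all d-connections in all graphs.

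**Causal discovery under measurement error.** With one measurement per variable, partial identification is known for linear models (Zhang et al., 2017; Dai et al., 2022). Saeed et al. (2020) treat a Gaussian model with a known form of corruption. For trees with unknown noise, the structure is identified up to swapping leaves with their neighbors (Casanellas et al., 2024). If the errors are known to be additive, the latent law can be identified under tail and dependence conditions (Gassiat et al., 2022). Other approaches use several measurements of each hidden variable (Silva et al., 2006; Hu and Schennach, 2008; Li et al., 2026). **In contrast**, we allow general graphs, nonparametric mechanisms and non-additive channels, with one measurement each.

**Borrowed ideas.** Signed weights that localize a mismeasured variable come from deconvolution regression (Fan and Truong, 1993). Dai et al. (2022) search for a linear transformation that creates independence. Generic faithfulness for observed variables goes back to Spirtes et al. (2000) and Meek (1995). Comparing functions of one and of two variables by metric entropy is due to Vitushkin and to Kolmogorov and Tikhomirov (1959).

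## 3. Preliminary

**Problem setup.** Let $G$ be a directed acyclic graph (DAG) on a finite set $V$. Each vertex carries a hidden variable $U_v\in[0,1]$, and the joint density is
$$\pi(u)=\prod_{v\in V}\theta_v(u_v\mid u_{\mathrm{pa}(v)}).$$
We call $\theta=(\theta_v)$ the *mechanisms*. Each $v$ in a subset $O\subseteq V$ has one real proxy $W_v$. The proxies are independent given $U$, and the law of $W_v$ depends only on $U_v$, through an unknown *channel*
$$K_v(w\mid u)=P(W_v\le w\mid U_v=u).$$
Exact observation, $W_v=U_v$, is a special case. Vertices outside $O$ have no proxy.

From $n$ independent copies of $W_O$, we want to decide whether $Z$ d-separates $a$ from $b$. Here $a,b\in O$ are distinct and $Z\subseteq O\setminus\{a,b\}$.

**Notations.** The family of $v$ is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. Let $P_j$ be the Legendre polynomials on $[0,1]$, scaled so that $P_j(1)=\|P_j\|_\infty=1$. For a multi-index $k$, put $P_k(u)=\prod_vP_{k_v}(u_v)$ and $|k|=\sum_vk_v$.

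For a function $f$ on a cube, $E_N(f)$ is its uniform distance from the polynomials of degree at most $N$ in each variable. Fix $\gamma\ge1$ and put
$$\|f\|_\tau=\|f\|_\infty+\sup_{N\ge0}e^{\tau N^\gamma}E_N(f).$$

**Assumption 3.1 (Smoothness).** There is $\tau>0$ such that $\|\theta_v\|_\tau<\infty$ for all $v$.

For $\gamma=1$ this says that the mechanisms are real analytic. A larger $\gamma$ gives a smaller infinite-dimensional class. These classes carry no Lebesgue measure, so we define "almost every" by random perturbation, in the manner of Hunt et al. (1992).

**Definition 3.2 (Almost every mechanism).** Take strictly positive mechanisms $\theta^0$ satisfying Asm. 3.1, and $\kappa>0$. Set
$$\theta_v=\theta_v^0+\sum_{k:\,k_v\ge1}\xi_{v,k}\,e^{-\kappa|k|^\gamma}P_k(u_{\mathrm{fa}(v)}).\tag{1}$$
The $\xi_{v,k}$ are independent and uniform on $[-\delta,\delta]$, with $\delta>0$ small enough to keep each $\theta_v$ bounded away from zero. A property holds for *almost every* $\theta$ if it has probability one for every such $(\theta^0,\kappa,\delta)$.

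The restriction $k_v\ge1$ keeps each $\theta_v$ normalized.

**The procedure of Liu et al. (2024).** That procedure bins $X$ and $W$, and tests whether $P(y\mid X)$ is a linear combination of the rows of $P(W\mid X)$. Its power theorem assumes that the corresponding integral equation has no solution.

Its completeness conditions concern $U\mid X$ and $W\mid X$. They permit the choice $U=X$, under which $X\perp Y\mid U$ always holds. Some condition on how well $W$ resolves $U$ is therefore needed, and we begin with one.

## 4. Methodology

Sect. 4.1 introduces signed bins and the dependence left inside them. Sect. 4.2 bounds this dependence from above under d-separation, and from below under d-connection. Sect. 4.3 turns the gap into a test. All proofs are in the appendix.

### 4.1. Signed discretization under a bridge condition

An ordinary bin of $W_v$ does not localize $U_v$, however narrow it is. A signed combination of bins can.

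A *weight* is a step function $\phi=\sum_ic_i\mathbf 1\{\cdot\le w_i\}$, with finitely many distinct $w_i\in\mathbb R\cup\{\infty\}$. Its norm is $\|\phi\|=\sum_i|c_i|$. Write $K_v\phi(u)=\mathbb E[\phi(W_v)\mid U_v=u]$, so that $|K_v\phi|\le\|\phi\|$.

**Assumption 4.1 (Bridges).** There are $\beta\in(0,\gamma)$ and $C_0$ with the following property. For every $v\in O$, every $N\ge1$, and every polynomial $P$ of degree at most $N$ with $\|P\|_\infty\le1$, some weight $\phi$ satisfies
$$\|\phi\|\le e^{C_0N^\beta},\qquad \|K_v\phi-P\|_\infty\le e^{-N^\gamma}.$$

This is a quantitative form of the bridge function assumption of proximal inference. The inequality $\beta<\gamma$ says that inverting the channel costs less than the smoothness of the mechanisms provides. Only the existence of the weights is assumed.

**Example 4.2 (Channels with bridges).** Let $\psi$ be any strictly increasing function and $\varepsilon$ an independent noise. Asm. 4.1 holds in each of the following cases.

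- (a) $W=\psi(h(U)+\varepsilon)$, where $h$ is smooth with nonvanishing derivative, and $\varepsilon$ is zero, Laplace, exponential, or gamma with integer shape.
- (b) $W=U$ with a fixed probability above $1/2$. Otherwise $W$ is drawn from an arbitrary law $Q(\cdot\mid U)$ on $[0,1]$ that is Lipschitz in $U$ in total variation.
- (c) $\gamma>1$ and $W=\psi(U+\varepsilon)$, where $\mathbb Ee^{c|\varepsilon|}<\infty$ for some $c>0$. This includes Gaussian and uniform noise.

Different variables may fall under different cases, and the analyst need not know which.

Given one weight per conditioning variable, $\phi=(\phi_s)_{s\in Z}$, define
$$F_\phi(x,y)=\mathbb E\Big[\mathbf 1\{W_a\le x,\,W_b\le y\}\prod_{s\in Z}\phi_s(W_s)\Big]$$
for $x,y\in\mathbb R\cup\{\infty\}$. We measure dependence by the distance to a product,
$$\mathrm{dep}(F)=\inf_{f,h}\ \sup_{x,y}|F(x,y)-f(x)h(y)|.$$

**Definition 4.3 (Residual dependence).** A *signed discretization* of $\{W_s\le w_s\}$ is a finite list $\Phi_s$ of nonzero weights with sum $\mathbf 1\{\cdot\le w_s\}$. Its *cost* is the sum of their norms. For $B\ge1$, set
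$$D_B(a,b\mid Z)=\sup_{(w_s)_{s\in Z}}\ \inf_{\mathrm{cost}(\Phi_s)\le B}\ \sum_{\phi\in\prod_s\Phi_s}\mathrm{dep}(F_\phi).$$

The quantity $D_B$ depends only on the law of the proxies. Each proxy is discretized separately, and the cells $\phi$ are products of the signed bins. The lower bound below relies on this product form.

### 4.2. Discretization error analysis

Under d-separation, bridges produce bins that behave like point masses in $U_Z$.

**Proposition 4.4.** *Suppose Asms. 3.1 and 4.1 hold and $Z$ d-separates $a$ from $b$. Then*
$$D_B(a,b\mid Z)\le C\exp\{-c(\log B)^{\gamma/\beta}\}\quad\text{for all }B\ge1.$$
*The constants $C,c>0$ depend only on $|V|,\gamma,\beta,C_0,\tau$ and $\max_v\|\theta_v\|_\tau$.*

For the converse, we must rule out every way of choosing signed bins to cancel a real dependence. Call $\theta$ *proxy-faithful* if there is $q<\infty$ such that
$$D_B(a,b\mid Z)\ge B^{-q}\quad\text{for all sufficiently large }B,$$
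for all channels satisfying Asm. 4.1 and all d-connected triples $(a,b,Z)$. The following is the main result.

**Theorem 4.5.** *For every DAG and every $O\subseteq V$, almost every $\theta$ is proxy-faithful.*

The proof follows a d-connecting path one edge at a time. A cell consists of $|Z|$ functions of one variable. At resolution $N$, these have $O(N)$ degrees of freedom for any fixed $|Z|$. Each edge of the path contributes a random function of two variables, with order $N^2$ degrees of freedom. Hence no cell can block an edge, even if it is chosen with knowledge of $\theta$.

**Corollary 4.6 (Identification).** *Under Asms. 3.1 and 4.1, for almost every $\theta$,*
$$Z\text{ d-separates }a\text{ from }b\iff \lim_{B\to\infty}\frac{-\log D_B(a,b\mid Z)}{\log B}=\infty .$$
*The law of the proxies therefore determines the Markov equivalence class of $G$ if $O=V$, and the partial ancestral graph over $O$ in general.*

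This follows at once from Prop. 4.4 and Thm. 4.5. The same two results also constrain rival explanations that are not generic. Suppose another model satisfies both assumptions, with its own graph, channels and exponents, and gives the same law of $W_O$ as a proxy-faithful model on $G$. Then every d-separation over $O$ in the rival graph holds in $G$.

The inequality $\beta<\gamma$ cannot be weakened.

**Proposition 4.7 (Sharpness).** *Suppose Asm. 4.1 is relaxed to allow $\beta=\gamma$. Then no rule based on the law of $W_O$ decides d-separation correctly for every DAG, almost every $\theta$, and all admissible channels.*

At this boundary a mechanism can itself serve as a channel. The same effect underlies the leaf ambiguity of noisy trees.

### 4.3. Hypothesis test

Let $\widehat D_B$ be $D_B$ computed under the empirical law. It depends on the data only through the ranks of each proxy. For $n\ge16$, set $B_n=n^{1/\log\log n}$, and **reject d-separation when**
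$$\widehat D_{B_n}(a,b\mid Z)>B_n^{|Z|}\,\frac{\log n}{\sqrt n}.\tag{2}$$

**Theorem 4.8.** *Suppose Asms. 3.1 and 4.1 hold.*

1. *Under d-separation, test (2) rejects with probability at most $Ce^{-(\log n)^2/4}$ for $n\ge n_0$. Here $C$ and $n_0$ depend only on the quantities listed in Prop. 4.4.*
2. *For almost every $\theta$ and every d-connected triple, the probability of not rejecting obeys the same bound for all large $n$.*
3. *For almost every $\theta$, almost surely for all large $n$, FCI run with test (2) returns the true partial ancestral graph over $O$. If $O=V$, PC returns the true Markov equivalence class.*

Next consider a weak edge $a\to b$. In (1), multiply by $t_n$ every term of the sum for $\theta_b$ that involves $u_a$. If $\theta_b^0$ does not depend on $u_a$, then $t_n$ is the strength of the edge.

**Theorem 4.9.** *Suppose Asm. 4.1 holds and $n^{-1/2+\epsilon}\le t_n\le1$ for some $\epsilon>0$. For almost every $\xi$ and every $Z$, the power of test (2) tends to one. If $\theta_b^0$ does not depend on $u_a$, no test can asymptotically distinguish $t_n=o(n^{-1/2})$ from $t_n=0$.*

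So neither the unknown channels nor the number of hidden conditioning variables changes the parametric exponent $1/2$.

## 5. Conclusions and Discussions

For almost every smooth model, one proxy per variable reveals the same d-separations as the variables themselves. This holds for every graph and every family of channels satisfying the bridge condition.

**Limitations and future work.** The hidden variables are scalar, continuous and bounded. Gaussian errors are covered only for mechanisms smoother than analytic. Like any generic faithfulness theorem, Thm. 4.5 makes no claim about a prescribed thin subfamily, such as additive-noise structural equations.

The results are theoretical, and we report no experiments. The tuning in (2) is asymptotic, and computing $\widehat D_B$ is a nonconvex problem. An efficient and well-calibrated implementation remains open.

---

# Appendix

## A. Notations & standard facts

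We write $\sigma_j(T)$ for the $j$-th singular value of a kernel $T$ acting on $L^2[0,1]$. We write $\Pi_d$ for the $L^2$ projection onto polynomials of degree at most $d$ in each variable. Positive constants $c,C$ may change from line to line. The following facts are used.

**(F1)** A polynomial of degree $d$ on $[0,1]$ satisfies $\|P\|_\infty\le(d+1)\|P\|_{L^2}$, and Markov's inequality $\|P'\|_\infty\le2d^2\|P\|_\infty$.

**(F2)** (Remez; Borwein and Erdélyi, 1995, Sect. 5.1.) If also $|P|\le1$ outside a set of measure at most $\alpha<1$, then $\|P\|_\infty\le\big(\tfrac{1+\sqrt\alpha}{1-\sqrt\alpha}\big)^d$.

**(F3)** A finite product of functions with bounded $\|\cdot\|_\tau$ has bounded $\|\cdot\|_{\tau'}$ for some $\tau'>0$. Fixing some variables, or integrating them against a function of those variables bounded by one, does not increase the norm. Both claims follow by applying the same operation to the approximating polynomials. The mechanisms (1) are bounded in one such norm, uniformly in $\xi$.

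**(F4)** (Lauritzen et al., 1990.) Let $A$ consist of $\{a,b\}\cup Z$ and all their ancestors. The moral graph on $A$ joins two vertices if both lie in $\mathrm{fa}(v)$ for some $v\in A$. Then $Z$ d-separates $a$ from $b$ if and only if it separates them in this graph. The marginal density of $U_A$ is $\prod_{v\in A}\theta_v$.

## B. Signed discretization under a bridge condition

### B.1. Details of Exam. 4.2: Channels with bridges

A continuous function of bounded variation is a uniform limit of weights whose norms are at most its supremum plus its variation. So it suffices to construct such functions. The map $\psi$ only relabels cut points, and we drop it.

**(a)** For each listed noise there is a real polynomial $R$ with $R(it)\,\mathbb Ee^{it\varepsilon}=1$. Let $m$ be its degree. By (F1), $P\circ h^{-1}$ extends to a function $f$ supported in a fixed interval, with $C^{m+1}$ norm $O(N^{2m+2})$. Put $\phi=R(d/dw)f$. Taking Fourier transforms gives $\mathbb E\phi(x+\varepsilon)=f(x)$. So $K\phi=P$, and the norm is polynomial in $N$.

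**(b)** Here $K=\lambda\,\mathrm{Id}+(1-\lambda)Q$ with $\lambda>1/2$. A Neumann series gives $\phi$ with $K\phi=P$ and $\|\phi\|_\infty\le(2\lambda-1)^{-1}$. The identity $\lambda\phi=P-(1-\lambda)Q\phi$ shows that $\phi$ is $O(N^2)$-Lipschitz.

**(c)** Choose $t_0\le1$ such that $|\mathbb Ee^{it\varepsilon}|\ge1/2$ on $[-t_0,t_0]$. Write $P=\sum_jp_ju^j$, and let $J=\lceil C'N^\gamma\rceil$ with $C'\ge2$. Consider the functional
$$S\mapsto\sum_jp_j(-i)^jS^{(j)}(0)$$
on polynomials of degree at most $J$, with the uniform norm on $[-t_0,t_0]$. By Markov's inequality, its norm is at most $M=e^{CN\log J}$. By Hahn–Banach, it is represented by a complex measure $\nu$ on $[-t_0,t_0]$ of mass at most $M$.

Applying it to the Taylor polynomial of $t\mapsto e^{itu}$ gives
$$\Big|\int e^{itu}\nu(dt)-P(u)\Big|\le \frac{M}{(J+1)!}\qquad(0\le u\le1).$$
Let $\phi(w)=\mathrm{Re}\int e^{itw}(\mathbb Ee^{it\varepsilon})^{-1}\nu(dt)$ on $[-J,J]$, and extend it continuously by constants. Its supremum plus variation is $O(MJ)$, and
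$$\|K\phi-P\|_\infty\le M/(J+1)!+CMe^{-cJ}.$$
As $\gamma>1$, this is below $e^{-N^\gamma}$ for all $N$ once $C'$ is large. Finally, $\log(MJ)=O(N\log(N+1))$, so any $\beta\in(1,\gamma)$ works. ∎

## C. Discretization error analysis

### C.1. Proof of Prop. 4.4: Decay under d-separation

Define
$$Q_{xy}(u_Z)=\iint\pi(u_a,u_b,u_Z)K_a(x\mid u_a)K_b(y\mid u_b)\,du_a\,du_b.$$
Then $F_\phi(x,y)=\int Q_{xy}\prod_sK_s\phi_s\,du_Z$. By (F4), for each $u_Z$, the value $Q_{xy}(u_Z)$ is a function of $x$ times a function of $y$. By (F3), $E_N(Q_{xy})\le Ce^{-cN^\gamma}$ uniformly in $x,y$.

Let $t_0,\dots,t_N$ be the Gauss–Legendre nodes on $[0,1]$, with quadrature weights $\omega_j$ and Lagrange polynomials $l_j$. The $l_j$ are orthogonal, and $\int l_jf=\omega_jf(t_j)$ whenever $\deg f\le N$.

Fix $s$ and $w_s$. Put $k=K_s(w_s\mid\cdot)$ and write $\Pi_Nk=\sum_jc_jl_j$. Each $c_jl_j$ has $L^2$ norm at most one, and hence uniform norm at most $N+1$. Let $\phi_j$ be its bridge from Asm. 4.1, after rescaling. Add one last bin,
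$$\phi_*=\mathbf 1\{\cdot\le w_s\}-\sum_j\phi_j,$$
and discard any zero bins. This is a signed discretization with at most $N+2$ bins and cost at most $e^{CN^\beta}$.

The image of each bin under $K_s$ is uniformly within $(N+1)^2e^{-N^\gamma}$ of a function $g$, equal to $c_jl_j$ or to $k-\Pi_Nk$. In both cases $\|g\|_{L^2}\le1$. Also, $g$ acts on polynomials of degree at most $N$ as a multiple of a point evaluation. The multiple lies in $[-1,1]$, and it is zero for the last bin.

Replace $Q_{xy}$ by its polynomial approximation, integrate, and replace it back. For each cell $\phi$, this gives a number $m$ and a point $t$, both independent of $x,y$, such that
$$|F_\phi(x,y)-m\,Q_{xy}(t)|\le Ce^{-cN^\gamma}.$$
Hence $\mathrm{dep}(F_\phi)\le Ce^{-cN^\gamma}$. Sum over the at most $(N+2)^{|Z|}$ cells, and take $N=\lfloor c(\log B)^{1/\beta}\rfloor$. Small values of $B$ are covered by $D_B\le1$. ∎

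### C.2. Auxiliary lemmas

Fix $\tau$ and $C_1$, and call $f$ *regular* if $\|f\|_\tau\le C_1$. Throughout, $g=(g_s)_{s\in Z}$ denotes measurable functions on $[0,1]$ with $|g_s|\le1$.

**Lemma C.1 (Many good grid points).** *There are constants $c,C$ and an integer $M\ge1$ with the following property. For each $L\ge1$ there is a finite grid in $[0,1]$ such that:*

1. *every regular $f$ on $[0,1]$ with $\|f\|_\infty\ge e^{-L}$ has $|f|\ge e^{-ML}$ at $cL^{1/\gamma}$ or more grid points;*
2. *for each grid point $y$, some mean-zero polynomial $h_y$ equals one at $y$ and zero at the other grid points, with $\deg h_y\le CL^{1/\gamma}$ and $\|h_y\|_\infty\le e^{CL}$.*

*Proof.* Choose $\alpha\in(0,1)$ with $(1+\sqrt\alpha)/(1-\sqrt\alpha)\le e^{\tau/2}$. Since $d\le d^\gamma$, we can choose $d=\lceil CL^{1/\gamma}\rceil$ such that
$$C_1e^{-\tau d^\gamma}\le\tfrac18e^{-L-\tau d/2}.$$
Let $P$ be the best approximation of $f$ of degree $d$. Then $\|P\|_\infty\ge\frac78e^{-L}$. By (F2), the set $\{|P|>\frac12e^{-L-\tau d/2}\}$ has measure greater than $\alpha$.

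This set is a union of at most $d+1$ intervals. With $J=\lceil2(d+1)/\alpha\rceil$, it therefore contains at least $\alpha J/2$ points of the grid $\{0,1/J,\dots,1\}$. At these points $|f|\ge\frac38e^{-L-\tau d/2}\ge e^{-ML}$.

For part 2, the Lagrange polynomial $l_y$ of this grid is bounded by $2^J$. Let $\omega(x)=\prod_{j=0}^J(x-j/J)$, and take
$$h_y=l_y-\Big(\int l_y\Big)\frac{\omega^2}{\int\omega^2}.$$
The bound follows from (F1) and $J\le CL$. ∎

**Lemma C.2 (Small balls).** *Let $\xi$ be uniform on $[-\delta,\delta]^p$. Let $\Lambda:\mathbb R^p\to\mathbb R^m$ be linear, with a right inverse of Euclidean operator norm at most $R$. Then for every $y$,*
$$P(\|\Lambda\xi-y\|_\infty\le\epsilon)\le(\epsilon R\sqrt p/\delta)^m.$$

*Proof.* We have $\det\Lambda\Lambda^\top\ge R^{-2m}$. By Cauchy–Binet, some $m\times m$ minor has absolute value at least $R^{-m}p^{-m/2}$. Condition on the other coordinates and change variables. ∎

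**Lemma C.3 (Covering).** *Let $L$ be large and $L\le H\le L^2$.*

1. *Let $z$ range over a cube of fixed dimension. The pairs $(g,z)$ can be partitioned into at most $\exp(CH^{1+1/\gamma})$ classes with the following property. For every regular $\Psi$, the kernel*
$$(x,y)\mapsto\int\Psi(x,y,z,u_Z)\prod_sg_s(u_s)\,du_Z$$
*varies by at most $e^{-H}$ in uniform norm within each class.*
2. *For $r\ge1$, the regular kernels with $\sigma_r(T)\le e^{-H-L}$ are covered by at most $\exp(CrH^{1+1/\gamma})$ uniform balls of radius $e^{-H}$.*

*Proof.* Take $d=\lceil CH^{1/\gamma}\rceil$ such that every regular function has $E_d\le e^{-2H}$.

For part 1, replace $\Psi$ by its polynomial approximation. The kernel then depends only on $z$ and on the $|Z|(d+1)$ numbers $\int g_sP_j\in[-1,1]$, $j\le d$. The dependence is Lipschitz, with a constant polynomial in $d$. Round these numbers and $z$ to precision $e^{-2H}$.

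For part 2, (F1) gives $\|T-\Pi_dT\|_\infty\le Cd^2e^{-2H}$. Since $\sigma_r(\Pi_dT)\le\sigma_r(T)$, the kernel $\Pi_dT$ is within $e^{-H-L}$ in operator norm of a polynomial kernel of degree $d$ and rank less than $r$. By (F1), the uniform distance is at most $(d+1)^2e^{-H-L}\le e^{-H}/3$. That kernel is described by at most $2r(d+1)$ bounded numbers, namely the coefficients of its scaled singular functions. Round them to precision $e^{-2H}$. ∎

The last lemma passes from hidden variables to proxies. Put
$$T_g(u_a,u_b)=\int\pi(u)\prod_{s\in Z}g_s(u_s)\,du_{V\setminus\{a,b\}}.$$

**Lemma C.4 (Transfer).** *Suppose Asms. 3.1 and 4.1 hold. Let $\|\phi_s\|\le1$ and $g_s=K_s\phi_s$. Then for all $d\ge1$,*
$$\sigma_2(T_g)\le e^{Cd^\beta}\mathrm{dep}(F_\phi)+Ce^{-cd^\gamma}.$$

*Proof.* For $j,k\le d$, let $\alpha_j$ be a bridge of $P_j$ for $K_a$, and $\alpha'_k$ a bridge of $P_k$ for $K_b$, both taken at level $N=d$. Consider the matrix with entries
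$$\iint T_g\cdot(K_a\alpha_j\otimes K_b\alpha_k').$$
It arises from $F_\phi$ by taking linear combinations of rows and of columns, each with absolute coefficient sum at most $e^{C_0d^\beta}$. So its entrywise distance from the matrices of rank at most one is at most $e^{2C_0d^\beta}\mathrm{dep}(F_\phi)$.

The same matrix is entrywise within $3e^{-d^\gamma}\|T_g\|_\infty$ of $\iint T_g\cdot(P_j\otimes P_k)$. Passing to orthonormal bases and operator norms costs a factor $O(d^2)$. Finally, $\|T_g-\Pi_dT_g\|_{L^2}\le Ce^{-cd^\gamma}$ by (F3). ∎

### C.3. Proof of Thm. 4.5: Almost every model is proxy-faithful

There are finitely many triples, so fix a d-connected triple $(a,b,Z)$. Draw $\theta$ from (1). Parts I–III do not involve the channels.

**Part I. A path and a nonzero function.** By (F4), the moral graph on $A$ contains a path from $a$ to $b$ that avoids $Z$. Take a shortest one, $a=v_0,\dots,v_\ell=b$, and write $x_i=u_{v_i}$.

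For each $i\ge1$, choose $o_i\in A$ with $v_{i-1},v_i\in\mathrm{fa}(o_i)$. A shortest path has no chords, so $\mathrm{fa}(o_i)$ contains no other path vertex. In particular, the $o_i$ are distinct.

Let $I$ be the set of vertices of $A$ that are neither on the path nor in $Z$. Each $w\in I$ has a child in $A$. Choose one and call it $\mathrm{ch}(w)$. For $v\in A$, define
$$\chi_v=P_1(u_v)^{e_v}\prod_{w\in I:\ \mathrm{ch}(w)=v}P_1(u_w),$$
where $e_v=0$ if $v$ is both on the path and among the $o_i$, and $e_v=1$ otherwise. The sum (1) then contains the following terms:

- $\chi_v$, in $\theta_v$, for every $v\in A\setminus\{o_1,\dots,o_\ell\}$;
- $\chi_{o_i}P_j(x_{i-1})P_k(x_i)$, in $\theta_{o_i}$, for all $j,k\ge1$.

For $0\le i\le\ell$, put
$$\Psi_i=\prod_{v\in A\setminus\{o_{i+1},\dots,o_\ell\}}\theta_v\ \prod_{j>i}\chi_{o_j}.$$
By (F3), we can choose nonrandom $\tau,C_1$ that make every $\Psi_i$ regular. With $x=(x_0,\dots,x_\ell)$, define
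$$\rho(x,u_Z)=\int\Psi_0\,du_I,\qquad \rho_g(x)=\int\rho(x,u_Z)\prod_sg_s(u_s)\,du_Z.$$

We claim that $\rho\not\equiv0$ almost surely. The value of $\rho$ at the all-ones point is a multi-affine polynomial in the coefficients of the $\chi_v$, for $v\in A\setminus\{o_1,\dots,o_\ell\}$. Its top coefficient is a positive multiple of $\int\prod_{v\in A}\chi_v\,du_I$ at that point. Each $P_1(u_w)$ with $w\in I$ occurs exactly twice in this product, so the integral equals $3^{-|I|}$. A nonzero polynomial vanishes with probability zero, which proves the claim.

**Part II. The induction statement.** For $1\le i\le\ell$ and $z=(x_{i+1},\dots,x_\ell)$, define the regular kernel
$$T_{i,g,z}(x_0,x_i)=\int\Psi_i\prod_sg_s(u_s)\;du_I\,du_Z\,dx_1\cdots dx_{i-1}.$$
For $i=\ell$, the vector $z$ is empty and this kernel is $T_g$.

For $0\le i\le\ell$, call $(g,z)$ *$(i,L)$-admissible* if
$$\sup_{x_0,\dots,x_i}|\rho_g(x_0,\dots,x_i,z)|\ge e^{-L}.$$
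Write $N=L^{1/\gamma}$. We prove by induction on $i\ge1$ that there are nonrandom $c_i,q_i>0$ such that, almost surely, the following event holds for all large integers $L$:
$$\mathcal E_i(L):\quad\sigma_{\lceil c_iN\rceil}(T_{i,g,z})\ge e^{-q_iL}\ \text{ for every }(i,L)\text{-admissible }(g,z).$$
These events are measurable. Indeed, the pairs $(g,z)$ form a compact metrizable space in the weak-* topology, and all quantities are jointly continuous in $(\xi,g,z)$.

**Part III. The induction step.** Condition on all mechanisms except $\theta_{o_i}$. This fixes $\rho$, the admissible pairs and, when $i\ge2$, the kernels $T_{i-1,g,\cdot}$. Let $M$ be as in Lemma C.1. If $i\ge2$, suppose that $\mathcal E_{i-1}(ML)$ holds. Let $L$ be large.

Fix an $(i,L)$-admissible pair $(g,z)$. Apply Lemma C.1 to $\rho_g$ as a function of $x_i$, with $x_0,\dots,x_{i-1}$ held at a maximizer. This gives a set $\mathcal Y$ of at least $cN$ grid points $y$ for which $(g,(y,z))$ is $(i-1,ML)$-admissible.

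For each $y$, define a linear operator on functions of one variable:
$$\Gamma_yf=\begin{cases}\rho_g(\cdot,y,z)\,f(\cdot),&i=1,\\[2pt] \int T_{i-1,g,(y,z)}(\cdot,x)f(x)\,dx,&i\ge2.\end{cases}$$
By the definition of $\Psi_i$,
$$\text{adding }\chi_{o_i}f(x_{i-1})h(x_i)\text{ to }\theta_{o_i}\text{ adds }h(y)\,\Gamma_yf\text{ to }T_{i,g,z}(\cdot,y).\tag{3}$$

*Claim.* For each $y\in\mathcal Y$ there are at least $cN$ pairs $(\lambda_{y,j},f_{y,j})$ such that
$$\lambda_{y,j}(\Gamma_yf_{y,k})=\mathbf 1\{j=k\}.$$
Here $\lambda_{y,j}$ is a functional of norm at most one on $C[0,1]$. The function $f_{y,j}$ is a mean-zero polynomial of degree at most $CN$, bounded by $e^{CL}$.

For $i=1$, apply Lemma C.1 at level $ML$ to $\rho_g(\cdot,y,z)$. For each good grid point $x$, take evaluation at $x$ together with the polynomial $h_x/\rho_g(x,y,z)$.

For $i\ge2$, the operator $\Gamma_y$ has at least $c_{i-1}N$ singular values of size at least $\eta=e^{-q_{i-1}ML}$. By regularity, $\|\Gamma_y-\Gamma_y\Pi_d\|\le\eta/2$ for some $d\le CN$. Restricting to mean-zero functions loses at most one singular value. So on mean-zero polynomials of degree at most $d$, at least $c_{i-1}N-1$ singular values are at least $\eta/2$. Let $\lambda_{y,j}$ be the inner product with a left singular function. Let $f_{y,j}$ be the matching right singular function, divided by its singular value. Then (F1) gives the uniform bound, and the claim is proved.

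Now consider the functionals $T\mapsto\lambda_{y,j}(T(\cdot,y))$. There are at least $c_*N^2$ of them, and each has norm at most one. By (3), the perturbations
$$\chi_{o_i}\,f_{y,j}(x_{i-1})\,h_y(x_i)$$
are biorthogonal to them, where $h_y$ comes from Lemma C.1 at level $L$.

Both $f_{y,j}$ and $h_y$ have mean zero. So these perturbations lie in the span of the $O(N^2)$ terms $\chi_{o_i}P_jP_k$ of (1) with $1\le j,k\le CN$. Those terms carry factors $e^{-\kappa|k|^\gamma}\ge e^{-CL}$. Hence the perturbations have $\xi$-coordinates of size at most $e^{CL}$.

Condition on the remaining coefficients and apply Lemma C.2. For every fixed kernel $S$ and every $\epsilon\le e^{-C_*L}$, we obtain
$$P\big(\|T_{i,g,z}-S\|_\infty\le\epsilon\big)\le\big(\epsilon\,e^{C_*L}\big)^{c_*N^2}.\tag{4}$$
The constants $c_*,C_*$ are nonrandom and do not depend on $(g,z)$ or $L$.

It remains to make this uniform over $(g,z)$. Put $H=(C_*+2)L$. From each class of Lemma C.3(1) that contains an admissible pair, select one such pair. The selection does not depend on $\theta_{o_i}$.

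Suppose some admissible pair has $\sigma_r(T_{i,g,z})\le e^{-H-L}$. Then the kernel of a selected pair lies within $2e^{-H}$ of a center from Lemma C.3(2). By (4) and a union bound, this has probability at most
$$\exp\big(CrH^{1+1/\gamma}-c_*LN^2\big).\tag{5}$$

Since $H^{1+1/\gamma}\le CLN$, we may take $r=\lceil c_iN\rceil$ with $c_i$ small, so that (5) is at most $\exp(-c_*LN^2/2)$. This is summable in $L$. Borel–Cantelli and the induction hypothesis complete the step, with $q_i=C_*+3$.

Taking $i=\ell$, we conclude that almost surely, for all large $L$ and all $g$,
$$\|\rho_g\|_\infty\ge e^{-L}\quad\Longrightarrow\quad\sigma_2(T_g)\ge e^{-q_\ell L}.\tag{6}$$

**Part IV. Passing to the proxies.** Fix $\theta$ for which $\rho\not\equiv0$ and (6) holds. Take any channels satisfying Asm. 4.1.

There are cut points $(w_s)$ such that $g^*_s=K_s(w_s\mid\cdot)$ satisfies $r_0:=\|\rho_{g^*}\|_\infty>0$. Otherwise, by multilinearity, $\rho_g$ would vanish whenever each $g_s$ has the form $K_s\phi_s$. By Asm. 4.1, such functions approximate every polynomial uniformly, so $\rho$ would vanish.

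Take any signed discretizations of the events $\{W_s\le w_s\}$, each of cost at most $B$. For a cell $\phi$, put
$$m_\phi=\prod_s\|\phi_s\|,\qquad g^\phi_s=K_s\phi_s/\|\phi_s\|.$$
Then $\sum_\phi m_\phi\le B^{|Z|}$ and $\rho_{g^*}=\sum_\phi m_\phi\,\rho_{g^\phi}$.

Let $L=\lceil(|Z|+1)\log B\rceil$. The cells with $\|\rho_{g^\phi}\|_\infty<e^{-L}$ contribute at most $1/B$ to this sum. So for large $B$, the other cells have total mass
$$\sum m_\phi\ge\frac{r_0}{2\|\rho\|_\infty}.$$

For each of these cells, combine (6) with Lemma C.4. Take $d=\lceil CL^{1/\gamma}\rceil$, with $C$ so large that the last term of that lemma is at most $\frac12e^{-q_\ell L}$. Since $\mathrm{dep}$ is homogeneous,
$$\mathrm{dep}(F_\phi)\ge\tfrac12\,m_\phi\exp\big(-q_\ell L-CL^{\beta/\gamma}\big).$$
Summing gives $D_B\ge B^{-q}$ for all large $B$, with $q=q_\ell(|Z|+1)+1$. ∎

### C.4. Proof of Prop. 4.7: Sharpness

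Let $G_1$ have edges $t\to a$, $t\to b$ and $t\to s$. Observe $a,b,s$ exactly, and give $t$ no proxy. Draw the mechanisms from (1), with $\kappa=2$ and
$$\theta_s^0(w\mid u)=\sum_{k\ge0}e^{-k^\gamma}P_k(u)P_k(w)>0.$$

Let $G_2$ be $a\leftarrow s\to b$. Give $s,a,b$ the mechanisms that $t,a,b$ have in $G_1$. Observe $a,b$ exactly, and use the mechanism $\theta_s$ of $G_1$ as the channel for $s$.

The two models give the same law of $(W_a,W_b,W_s)$, and in both the mechanisms follow a law of the form (1). Yet $s$ d-separates $a$ from $b$ only in $G_2$. So no rule can be correct almost surely for both.

It remains to check that this channel satisfies Asm. 4.1 with $\beta=\gamma$. Its operator is $\mathsf D+\Xi$, where $\mathsf DP_k=e^{-k^\gamma}P_k/(2k+1)$ and $\Xi$ comes from the random terms. Since $\kappa=2$, the operator $\mathsf D^{-1}\Xi$ has norm at most
$$C\delta\sum_{j,k}(j+1)^3e^{j^\gamma-2(j+k)^\gamma}$$
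on $C^1[0,1]$. This is at most $1/2$ for small $\delta$. Then $\phi=(\mathrm{Id}+\mathsf D^{-1}\Xi)^{-1}\mathsf D^{-1}P$ solves $(\mathsf D+\Xi)\phi=P$, with $\|\phi\|_{C^1}\le e^{CN^\gamma}$. Approximate $\phi$ by weights as in Appx. B.1. ∎

## D. Hypothesis-testing procedure

### D.1. Proof of Thm. 4.8: Level, power and consistency

Let $\Delta_n$ be the uniform distance between the empirical and true distribution functions of $W_O$. Kiefer (1961) gives
$$P(\Delta_n>t)\le Ce^{-nt^2},$$
with $C$ depending only on $|O|$.

Expanding the weights shows that $|\widehat F_\phi-F_\phi|\le\Delta_n\prod_s\|\phi_s\|$. As $\mathrm{dep}$ is 1-Lipschitz in the uniform norm,
$$|\widehat D_B-D_B|\le B^{|Z|}\Delta_n.\tag{7}$$
So, outside an event of probability $Ce^{-(\log n)^2/4}$, the estimation error is at most half the threshold in (2).

Under d-separation, Prop. 4.4 gives $D_{B_n}\le1/n$ for $n\ge n_0$, because $(\log B_n)^{\gamma/\beta}/\log n\to\infty$. This proves part 1.

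Under d-connection, Thm. 4.5 gives $D_{B_n}\ge n^{-o(1)}$, while the threshold is $n^{-1/2+o(1)}$. This proves part 2.

The error probabilities are summable, and there are finitely many triples. Hence almost surely all answers are eventually correct. Part 3 follows because PC and FCI are correct given a d-separation oracle (Spirtes et al., 2000; Zhang, 2008). ∎

### D.2. Proof of Thm. 4.9: Weak edges

Use Appx. C.3 with the one-edge path from $a$ to $b$ and $o_1=b$. The function $\rho$ does not involve $\theta_b$, so it does not depend on $t_n$. All regularity bounds are uniform in $t_n\le1$.

The coefficients used in Part III are now scaled by $t_n$. So (4) holds with $\epsilon/t_n$ in place of $\epsilon$ on the right. Take
$$L=\lceil(|Z|+1)\log B_n\rceil,\qquad H=(C_*+2)L+\log(1/t_n),\qquad r=2.$$
Then $L$ has order $\log n/\log\log n$, and $H\le C\log n\le L^2$ for large $n$. The bound (5) becomes
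$$\exp\big(C(\log n)^{1+1/\gamma}-c_*L^{1+2/\gamma}\big),$$
which is summable in $n$. So for almost every $\xi$, all large $n$ and all $g$,
$$\|\rho_g\|_\infty\ge e^{-L}\quad\Longrightarrow\quad\sigma_2(T_g)\ge e^{-H-L}=t_nn^{-o(1)}.$$

Now repeat Part IV. In Lemma C.4, take $d=\lceil C(\log n)^{1/\gamma}\rceil$, so that the last term is at most $1/n$ and $e^{Cd^\beta}=n^{o(1)}$. This gives $D_{B_n}\ge t_nn^{-o(1)}$. By (7), the power tends to one.

For the last statement, the mechanisms are bounded away from zero. So the $\chi^2$ divergence between the laws of $U$ at strengths $t$ and $0$ is $O(t^2)$. If $nt_n^2\to0$, the laws of $n$ samples merge in total variation, and so do the laws of their proxies. ∎
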